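# The Minimax Probability of False Dominance in Norm Constrained Portfolio Optimization: Non-Asymptotics on Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines how small the probability of False Dominance can be made when a long-only portfolio is selected within $\ell_p$ distance $r\le 1$ of a benchmark. The data are $T$ iid bounded return vectors of $d\ge3$ assets, with density comparable to the uniform one on an unknown convex body. A selection rule must capture, with probability one half, half of the gain of the portfolios that still dominate after a fee $\varepsilon\le r/240$. The smallest worst case probability of False Dominance among such rules is $\exp(-\Theta(T\varepsilon^d/r))$, once $T\varepsilon^d/r$ exceeds an explicit threshold. The constants depend on $d$ and on the density bound. Hence the rate $T^{-1/d}$ in the Wasserstein analysis of Arvanitis (2025) cannot be improved for exact dominance. For a fixed fee, a norm constraint of radius $r$ is worth a factor of order $1/r$ in sample size. The proof also removes the logarithm from the worst case Hausdorff rate of random polytopes in convex bodies of dimension at least three.

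**JEL Codes:** C44, C58, G11.
**MSC2020:** 62C20, 62P05, 60E15, 52A22.

**Keywords:** Portfolio optimization, Stochastic dominance, Norm constraint, False dominance, Minimax lower bound, Quantile process, Random polytope.

## 1 Introduction

A portfolio that stochastically dominates a benchmark in the sample may fail to do so in the population. Arvanitis [1] asks whether regularization towards the benchmark controls the probability of this False Dominance (FD) error at a fixed sample size $T$. With $d>2$ assets, his bound requires a penalization term of order at least $T^{-1/d}$. It decays exponentially in $T$ times the square of that term, and it concerns samples on which all non-trivial dominance inequalities can be given positive slack. He leaves the optimality of such bounds open.

There is good reason to suspect that $T^{-1/d}$ is an artifact of the Wasserstein distance. In distributionally robust optimization, radii of order $T^{-1/2}$ often suffice, and a rate of that order holds for the max-sliced first Wasserstein distance; see [2] and [3]. Polynomial sample sizes also suffice when the dominance inequalities need only hold up to an additive tolerance; see [4] and [5]. Wasserstein robust dominance constraints, as in [6] and [7], give exact feasibility whenever the ball contains the population. In the opposite direction, [8] explains why the tails of continuous distributions obstruct the rejection of non-dominance. To my knowledge, matching upper and lower bounds for the FD probability, and its dependence on a norm constraint, have not been obtained.

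This note obtains them for iid bounded returns with a nearly uniform density on an unknown convex body. Consider rules that respond, in a weak sense, to portfolios which lie within distance $r$ of the benchmark and dominate it with a cash margin $\varepsilon\le r/240$. Above an explicit sample size, the best worst case FD probability of such rules is

$$\exp\left(-\Theta\left(T\varepsilon^d/r\right)\right).$$

Thus the threshold $T^{-1/d}$ belongs to the problem, and the exponent involves the $d$-th power of the margin. The formula also measures the value of the norm constraint. The lower bound holds for arbitrary randomized rules, and the upper bound is attained by a convex program.

The main tool is a concentration inequality for all quantiles of all portfolios near the benchmark. Without localization, it shows that the convex hull of $T$ uniform points approximates every convex body of dimension $d\ge3$ at the Hausdorff rate $T^{-1/d}$. The general bounds of [9] and [10] have order $(\ln T/T)^{1/d}$, while the minimax lower bound of [10] has order $T^{-1/d}$; see also the overview in [11].

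Section 2 sets out the framework and the minimax problem. Section 3 proves the lower bound, the concentration inequality and the matching upper bound, and ends with a discussion of their scope.

## 2 Stochastic dominance and portfolio selection framework

The return vectors $X_1,\dots,X_T\in\mathbb R^d$, $d\ge3$, are iid with law $\mathbb P$ and empirical distribution $\mathbb P_T$. Probabilities over the sample are written $\Pr_{\mathbb P}$. A convex body is a compact convex set with non-empty interior, and $\mu_K$ is the uniform distribution on the convex body $K$. For $\kappa\ge1$, the class $\mathcal P_\kappa$ consists of the laws that satisfy

$$\kappa^{-1}\mu_K\le\mathbb P\le\kappa\mu_K$$

for some convex body $K\subseteq[-1,1]^d$. The body is unknown to the investor.

The portfolio set $\Lambda$ is the unit simplex, and the benchmark $\tau\in\Lambda$ is arbitrary. For $p\in[1,\infty]$ and $r\in(0,1]$, let

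$$\Lambda_r:=\{\lambda\in\Lambda:\|\lambda-\tau\|_p\le r\}.$$

The case $p=\infty$, $r=1$ imposes no constraint.

For a law $\mathbb Q$ and $\beta\in(0,1)$, let $q_\beta(\lambda,\mathbb Q):=\inf\{z:\mathbb Q(\lambda'x\le z)\ge\beta\}$. The *gain* and the *margin* of $\lambda$ are

$$
\begin{aligned}
g(\lambda,\mathbb Q)&:=\mathbb E_{\mathbb Q}(\lambda-\tau)'x=\int_0^1\big[q_t(\lambda,\mathbb Q)-q_t(\tau,\mathbb Q)\big]dt,\\
m(\lambda,\mathbb Q)&:=\inf_{0<\beta\le1}\frac1\beta\int_0^\beta\big[q_t(\lambda,\mathbb Q)-q_t(\tau,\mathbb Q)\big]dt .
\end{aligned}\tag{1}
$$

Clearly $m\le g$. Second order dominance is equivalent to the pointwise ordering of the integrated quantile functions; see [12]. Hence $m(\lambda,\mathbb Q)\ge c$ if and only if $\lambda'x-c$ dominates $\tau'x$ under $\mathbb Q$. The margin is therefore the largest sure fee that every risk averter would pay to exchange $\tau$ for $\lambda$. It is used as a portfolio criterion in [13]. A selected portfolio $\hat\lambda$ is falsely dominant when $m(\hat\lambda,\mathbb P)<0$.

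### 2.1 Minimax formulation

A *rule* is a measurable, possibly randomized, map from samples to $\Lambda_r$. The rule that always returns $\tau$ never commits FD, so some performance requirement is needed. For $\varepsilon>0$, let

$$G_\varepsilon(\mathbb P):=\sup\{g(\lambda,\mathbb P):\lambda\in\Lambda_r,\ m(\lambda,\mathbb P)\ge\varepsilon\},\qquad\sup\emptyset:=-\infty .$$

A rule $\hat\lambda$ is *$\varepsilon$-responsive* if

$$\Pr\nolimits_{\mathbb P}\big(g(\hat\lambda,\mathbb P)\ge G_\varepsilon(\mathbb P)/2\big)\ge1/2\quad\text{for all }\mathbb P\in\mathcal P_\kappa .$$

Nothing is required when no portfolio in $\Lambda_r$ has margin at least $\varepsilon$. The minimax FD probability is

$$\mathcal F_T(\varepsilon,r):=\inf_{\hat\lambda\ \varepsilon\text{-responsive}}\ \sup_{\mathbb P\in\mathcal P_\kappa}\Pr\nolimits_{\mathbb P}\big(m(\hat\lambda,\mathbb P)<0\big),$$

with value one if no responsive rule exists.

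The upper bound uses the rule

$$\hat\lambda_\varepsilon\in\arg\max\{g(\lambda,\mathbb P_T):\lambda\in\Lambda_r,\ m(\lambda,\mathbb P_T)\ge\varepsilon/2\},\tag{2}$$

with $\hat\lambda_\varepsilon:=\tau$ if the feasible set is empty. It charges the fee $\varepsilon/2$ and then imposes the usual empirical dominance constraints. These need only be checked at the $T$ benchmark returns; see [14]. Thus (2) is a finite convex program, and a linear program when $p\in\{1,\infty\}$.

## 3 Results

The first part of this section constructs two markets that are hard to tell apart and call for different decisions. The second part bounds the estimation error of the quantile differences in (1). The third combines the two.

Two pieces of notation are used throughout, with $\mathbb I$ the indicator function:

$$
A:=\begin{cases}48,& r\ge1/2\ \text{ or }\ \varepsilon\le2^{-d}r/24,\\ 16d,&\text{otherwise,}\end{cases}
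\qquad
L_0(R):=3d+\mathbb I(d=3)\max\{0,\ln(1/R)\}.
$$

No attempt is made to optimize numerical constants.

### 3.1 A lower bound for every rule

**Proposition 1 (Unavoidable False Dominance).** *Let $d\ge3$, $T\ge1$ and $0<r\le1$.*

1. *If $0<\varepsilon\le r/240$, there is a uniform distribution $\mathbb Q_0\in\mathcal P_1$ on a simplex such that every $\varepsilon$-responsive rule satisfies*

$$\Pr\nolimits_{\mathbb Q_0}\big(m(\hat\lambda,\mathbb Q_0)\le-\varepsilon\big)\ge\frac12\exp\left(-\frac{4T(A\varepsilon)^d}{r}\right).\tag{3}$$

2. *Let $\hat\lambda$ maximize $g(\lambda,\mathbb P_T)-\xi_T\|\lambda-\tau\|_p$ over $\Lambda$, or over $\Lambda_r$, subject to $m(\lambda,\mathbb P_T)\ge0$. If $0\le\xi_T\le1/24$, then*

$$\sup_{\mathbb P\in\mathcal P_1}\Pr\nolimits_{\mathbb P}\big(m(\hat\lambda,\mathbb P)<0\big)\ge1-e^{-T/8}.$$

*Proof.* **Step 1: the first market.** Put

$$s:=r/2,\qquad b:=9\varepsilon/s,\qquad\theta:=12\varepsilon/s\le1/10 .$$

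Choose $j$ with $\tau_j\le1/3$. Let $\mathbf e_j$ be the corresponding unit vector, $\mathbf 1$ the vector of ones, and $w_0:=(\mathbf e_j-\tau_j\mathbf 1)/(1-\tau_j)$. Then $\tau'w_0=0$, $\mathbf e_j'w_0=1$ and $\|w_0\|_\infty=1$.

Let $w_1,\dots,w_{d-2}$ be a basis of $\{w:\tau'w=\mathbf e_j'w=0\}$, scaled so that $\sum_{i\ge1}\|w_i\|_\infty\le\varepsilon/2$. The vectors $\mathbf 1,w_0,\dots,w_{d-2}$ form a basis of $\mathbb R^d$.

Let $U$ be uniform on $\{0\le u_1\le\dots\le u_d\le1\}$. The pair $(Y,V):=(U_{d-1},U_d)$ has density $d(d-1)y^{d-2}$ on $0\le y\le v\le1$. Define

$$X:=\frac13\Big(Y\mathbf 1+(V-b)w_0+\sum_{i=1}^{d-2}U_iw_i\Big).$$

Its law $\mathbb Q_0$ is uniform on a simplex $K_0\subseteq[-1,1]^d$. We have $3\tau'X=Y\ge0$, and $-bw_0/3\in K_0$. Letting $\beta\downarrow0$ in (1) gives

$$m(\lambda,\mathbb Q_0)\le\min_{K_0}\lambda'x-\min_{K_0}\tau'x\le-\frac b3\,\lambda'w_0,\qquad\lambda\in\Lambda.\tag{4}$$

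The portfolio $\lambda^\circ:=(1-s)\tau+s\mathbf e_j$ belongs to $\Lambda_r$, and

$$3(\lambda^{\circ\prime}X-\varepsilon)=Y+s(V-\theta)=:Z .$$

**Step 2: the second market.** Put $k:=3$ if $\theta\le2^{-d}$, and $k:=d$ otherwise. Consider the events

$$B_1:=\{V\ge\theta\},\qquad B_2:=\{Z\ge ks\theta\}.$$

We show that, conditionally on either event, $Z$ dominates $Y$ in the first order. On $B_1$ this is clear, since $Z\ge Y$.

For $B_2$ we need $\Pr(Z\le z,B_2)\le\Pr(Y\le z,B_2)$ for every $z$. The left side vanishes for $z<ks\theta$. For $z\ge ks\theta$ we have $\{Z>z\}\subseteq B_2$, so it suffices to show that

$$\Pr(Z\le z<Y)\le\Pr(Y\le z<Z).\tag{5}$$

The event on the left forces $z<Y\le V<\theta$ and $Y\le z+s\theta$. We may therefore assume $z<\theta$, and its probability is at most

$$d(d-1)(z+s\theta)^{d-2}\,s\theta\cdot\theta .$$

The event on the right contains $\{z-s\theta<Y\le z,\ 2\theta\le V\le1\}$. This rectangle lies in the support of $(Y,V)$, so its probability is at least

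$$d(d-1)(z-s\theta)^{d-2}\,s\theta\,(1-2\theta).$$

Hence (5) follows from $\big(\frac{k+1}{k-1}\big)^{d-2}\theta\le1-2\theta$. The left side of this inequality is at most $1/4$ if $\theta\le2^{-d}$, and at most $e^2/10$ otherwise. The right side is at least $4/5$, so (5) holds.

With $\zeta:=(k+1)s\theta=12(k+1)\varepsilon$, the discarded probabilities satisfy

$$
\Pr(B_1^c)=\theta^d=\Big(\frac{24\varepsilon}r\Big)^d,\qquad
\Pr(B_2^c)\le\int_0^\zeta d(d-1)y^{d-2}\,\frac{\zeta-y}s\,dy=\frac{2\zeta^d}r .
$$

Let $B$ be the more probable of $B_1$ and $B_2$, and put $\pi:=\Pr(B^c)$. By the definition of $A$,

$$\pi\le\min\{10^{-3},\,2(A\varepsilon)^d/r\}.$$

Let $\mathbb Q_1$ be the law of $X$ given $B$. It is uniform on the intersection of $K_0$ with a half-space, so $\mathbb Q_1\in\mathcal P_1$. We have shown that $m(\lambda^\circ,\mathbb Q_1)\ge\varepsilon$.

**Step 3: comparison.** Put $g^\circ:=g(\lambda^\circ,\mathbb Q_1)=s\,\mathbb E(V-b\mid B)/3$. Then $G_\varepsilon(\mathbb Q_1)\ge g^\circ\ge\varepsilon$. For every $\lambda\in\Lambda$,

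$$g(\lambda,\mathbb Q_1)\le\frac{\lambda'w_0}{s}\,g^\circ+\frac\varepsilon6\le\Big(\frac{\lambda'w_0}s+\frac16\Big)g^\circ .$$

Under $\mathbb Q_1$, a responsive rule must therefore satisfy $\hat\lambda'w_0\ge s/3$ with probability at least $1/2$. Since $\mathbb Q_0\ge(1-\pi)\mathbb Q_1$, the same event has probability at least

$$\tfrac12(1-\pi)^T\ge\tfrac12e^{-2\pi T}$$

under $\mathbb Q_0$. On this event, (4) gives $m(\hat\lambda,\mathbb Q_0)\le-bs/9=-\varepsilon$. This proves (3).

**Step 4: the penalized program.** Sample from $\mathbb Q_0$, with $T$ and $r$ fixed and $\varepsilon\downarrow0$. Let $\bar V$ be the sample mean of $V$. Since $\mathbb EV\ge3/4$, Hoeffding's inequality shows that the event $\{\bar V>1/2,\ \min_tV_t>b\}$ has probability at least $1-e^{-T/8}-Tb^d$.

On this event $\lambda^\circ$ is feasible, with criterion value at least $s(1/12-b/3)$. Every $\lambda$ with $\lambda'w_0\le0$ has criterion value at most $\varepsilon/6$. For small $\varepsilon$, every maximizer thus has $\hat\lambda'w_0>0$, and is falsely dominant by (4). Finally, $Tb^d\to0$. $\square$

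Comparing two nested supports is a classical device in support estimation; see [15] and [10]. Here the cut must also create a margin at every quantile, for a portfolio close to the benchmark. In $K_0$ the benchmark is at its worst along a whole edge, and the cut $B_2$ is almost parallel to that edge. It removes mass of order $\varepsilon^d/r$, whereas the more obvious cut $B_1$ removes mass of order $(\varepsilon/r)^d$.

The error in (3) is as large as the margin itself: the selected portfolio would need a subsidy of at least $\varepsilon$ in order to dominate. The second part covers the penalized and the norm constrained mean maximization programs of [1]. For small multipliers, they do not control FD uniformly. This is why (2) places the fee inside the constraints.

### 3.2 Localized concentration of portfolio quantiles

Fix a convex body $K\subseteq[-1,1]^d$ and write $\mu:=\mu_K$. For $0<\|\lambda\|_1\le1$, let $x_\lambda$ minimize $\lambda'x$ on $K$. Define

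$$\ell_\lambda(x):=\lambda'(x-x_\lambda),\qquad\omega(\lambda):=\max_K\ell_\lambda\le2 .$$

The *cap* of depth $a$ is $C_\lambda(a):=\{x\in K:\ell_\lambda(x)\le a\}$, and $\Delta_\lambda(a)$ denotes its $\ell_\infty$ diameter. Contraction towards $x_\lambda$ and Hölder's inequality give, respectively,

$$\Delta_\lambda(ta)\le t\Delta_\lambda(a)\quad(t\ge1),\qquad\Delta_\lambda(a)\ge a\quad(a\le\omega(\lambda)).\tag{6}$$

**Lemma 1 (Mass of Caps and Slabs).** *If $0<a\le\omega(\lambda)/2$, then:*

1. $\mu(C_\lambda(a))\ge\frac34\,4^{-d}a^{d-1}\Delta_\lambda(a)$.
2. $\mu(t_1<\ell_\lambda\le t_2)\ge3^{1-d}\,\frac{t_2-t_1}a\,\mu(C_\lambda(a))$ *whenever $a/3\le t_1<t_2\le a$.*

*Proof.* Put $\sigma:=a/4\le1/4$ and $\Delta:=\Delta_\lambda(a)$. By (6), $C_\lambda(a/2)$ contains a segment along which some coordinate varies by at least $\Delta/2$. For $y$ on this segment, the set $(1-\sigma)y+\sigma K$ lies in $C_\lambda(a)$, because $\ell_\lambda\le a/2+2\sigma=a$ on it.

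Each of these sets has mass $\sigma^d$, and extent at most $2\sigma$ in the chosen coordinate. Their positions in that coordinate cover an interval of length at least $3\Delta/8$. At least $3\Delta/(16\sigma)$ of them can therefore be chosen with disjoint interiors. This proves the first part.

The density $f(t)$ of $\ell_\lambda$ under $\mu$ is proportional to the volume of the section $K\cap\{\ell_\lambda=t\}$. Let $t\in[a/3,a]$ and $u\in[0,a]$. If $u\ge t$, contraction towards $x_\lambda$ with ratio $t/u\ge1/3$ maps the section at $u$ into the section at $t$. If $u<t$, contraction towards a maximizer of $\ell_\lambda$ does the same, with ratio $(\omega(\lambda)-t)/(\omega(\lambda)-u)\ge1/2$.

In both cases $f(t)\ge3^{1-d}f(u)$. Averaging over $u$ and integrating over $t$ proves the second part. $\square$

Denote the quantile estimation error by

$$\eta_\beta(\lambda):=q_\beta(\lambda,\mathbb P_T)-q_\beta(\lambda,\mathbb P).$$

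**Proposition 2 (Localized Quantile Concentration).** *Let $d\ge3$, $\mathbb P\in\mathcal P_\kappa$, $\|\lambda_0\|_1\le1$ and $R,\delta>0$. Put*

$$\Gamma:=\{\lambda\in\mathbb R^d:\|\lambda\|_1\le1,\ \|\lambda-\lambda_0\|_1\le R\},\qquad L:=\frac{T(\delta/36)^d}{\kappa^3R}.$$

*If $L\ge L_0(R)$, then with probability at least $1-e^{-L}$,*

$$\sup_{\lambda\in\Gamma}\ \sup_{0<\beta<1}|\eta_\beta(\lambda)-\eta_\beta(\lambda_0)|\le27\delta.\tag{7}$$

*Proof.* The argument separates two kinds of caps. A cap of large diameter has enough mass for its quantiles to be estimated accurately. On a cap of small diameter, a change of portfolio acts almost as a constant shift, which cancels in $\eta_\beta$.

Let $K$ be the support of $\mathbb P$, and put $\rho:=\delta/R$. Call a pair $(\lambda,a)$ *wide* if

$$0\ne\lambda\in\Gamma\cup(-\Gamma),\qquad6\delta\le a\le\omega(\lambda)/2,\qquad\Delta_\lambda(a)>\rho .$$

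**Step 1: wide caps.** We show that, with probability at least $1-e^{-L}$, every wide pair satisfies

$$\mathbb P_T(C_\lambda(a))>\mathbb P(C_\lambda(a-6\delta)),\qquad\mathbb P(C_\lambda(a))>\mathbb P_T(C_\lambda(a-6\delta)).\tag{8}$$

For $j\ge1$, take a $2^{-j}R$-net $\mathcal N_j\subseteq\Gamma\cup(-\Gamma)$ in the $\ell_1$ norm. The usual volume comparison allows

$$|\mathcal N_j|\le2(1+2^{j+1})^d\le2\cdot5^{jd}.$$

Given a wide pair, choose $j\ge1$ with $2^{j-1}\rho<\Delta_\lambda(a)\le2^j\rho$. Then choose $\nu\in\mathcal N_j$ with $\|\nu-\lambda\|_1\le2^{-j}R$. The function $\tilde\ell(x):=\nu'(x-x_\lambda)$ satisfies

$$|\tilde\ell-\ell_\lambda|\le\delta\ \text{ on }C_\lambda(a),\qquad\tilde\ell>a-\delta\ \text{ on }K\setminus C_\lambda(a).\tag{9}$$

The first statement is Hölder's inequality. For the second, write $x-x_\lambda=u(y-x_\lambda)$ with $u>1$, $y\in K$ and $\ell_\lambda(y)=a$, and apply the first to $y$.

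It follows that $\nu\ne0$, and that $\ell_\nu=\tilde\ell+c$ for a constant $c\in[0,\delta]$. Choose the integer $i$ for which $t:=i\delta-c\in(a-5\delta,a-4\delta]$. By (6),

$$1\le i\le a/\delta\le2^j/R .$$

Put $S_1:=C_\nu(i\delta)$ and $S_2:=C_\nu((i+3)\delta)$. These are the subsets of $K$ on which $\tilde\ell\le t$ and $\tilde\ell\le t+3\delta$, respectively. By (9),

$$C_\lambda(a-6\delta)\subseteq S_1\subseteq S_2\subseteq C_\lambda(a).\tag{10}$$

Moreover, $S_2\setminus S_1$ contains the slab $\{x\in K:t+\delta<\ell_\lambda(x)\le t+2\delta\}$. Since $t+\delta>a-4\delta\ge a/3$, Lemma 1 gives

$$
\begin{aligned}
H:=\frac{(\mathbb P(S_2)-\mathbb P(S_1))^2}{2\mathbb P(S_2)}
&\ge\frac{9^{1-d}\delta^2}{2\kappa^3a^2}\,\mu(C_\lambda(a))\\
&\ge\frac{27}{8\kappa^3}\,36^{-d}\delta^2a^{d-3}\Delta_\lambda(a)
\ \ge\ \frac{2^ji^{d-3}L}T .
\end{aligned}
$$

The relative entropy between Bernoulli laws with means $u$ and $v$ is at least $(u-v)^2/(2\max\{u,v\})$. By Chernoff's bound, each of the events

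$$\{\mathbb P_T(S_2)\le\mathbb P(S_1)\},\qquad\{\mathbb P_T(S_1)\ge\mathbb P(S_2)\}$$

therefore has probability at most $e^{-TH}$. If neither occurs, (10) implies (8).

These events depend only on $(j,\nu,i)$, and the set of triples that arise from wide pairs is non-random. The probability that any of the events occurs is thus at most

$$\sum_{j\ge1}4\cdot5^{jd}\sum_{1\le i\le2^j/R}\exp(-2^ji^{d-3}L).$$

The inner sum is at most $2e^{-2jL}$ if $d\ge4$, and at most $2^jR^{-1}e^{-2jL}$ if $d=3$. With $M:=e^{L_0(R)-3d}$, the total is at most

$$4M\sum_{j\ge1}\big(2\cdot5^de^{-2L}\big)^j\le16\cdot5^dMe^{-2L}\le e^{L_0(R)-2L}\le e^{-L}.$$

For the rest of the proof, fix $\beta$ and a sample in $K$ for which (8) holds at all wide pairs.

**Step 2: large errors occur only in narrow caps.** Suppose that $\lambda\in\Gamma$ and $|\eta_\beta(\lambda)|>12\delta$. Let $z_-<z_+$ be the two quantiles, and let $\mathbb Q_-,\mathbb Q_+\in\{\mathbb P,\mathbb P_T\}$ be the corresponding laws. Both quantiles lie in the range of $\lambda'x$ on $K$. For all $z_1,z_2\in(z_-,z_+)$,

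$$\mathbb Q_+(\lambda'x\le z_1)<\beta\le\mathbb Q_-(\lambda'x<z_2).\tag{11}$$

Put $\bar z:=(z_-+z_+)/2$, so that $\bar z\pm6\delta\in(z_-,z_+)$. There are two cases.

- If $\bar z$ is in the lower half of the range, put $\tilde\lambda:=\lambda$ and $a:=\bar z-\min_K\lambda'x$. Then (11) gives $\mathbb Q_+(C_{\tilde\lambda}(a))<\mathbb Q_-(C_{\tilde\lambda}(a-6\delta))$.
- Otherwise, put $\tilde\lambda:=-\lambda$ and $a:=\max_K\lambda'x-\bar z$. Taking complements in (11) gives $\mathbb Q_-(C_{\tilde\lambda}(a))<\mathbb Q_+(C_{\tilde\lambda}(a-6\delta))$.

In both cases $6\delta<a\le\omega(\tilde\lambda)/2$, and (8) fails for $(\tilde\lambda,a)$. This pair is therefore not wide, so $\Delta_{\tilde\lambda}(a)\le\rho$.

By (6), the cap $C:=C_{\tilde\lambda}(3a)$ has diameter at most $3\rho$. The levels $z_\pm$ have depth at most $2a$, so $C$ contains both slabs $\{x\in K:|\lambda'x-z_\pm|\le a\}$.

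**Step 3: large errors change slowly.** Keep the notation of Step 2, and let $\|h\|_1\le a/2$. Put $c_-:=\min_Ch'x$ and $c_+:=\max_Ch'x$. Let $(z,\mathbb Q)$ be either of the pairs $(z_\pm,\mathbb Q_\pm)$. For $x\in K$ and $0<u<a$,

$$
\begin{aligned}
\lambda'x\le z&\ \Longrightarrow\ (\lambda+h)'x\le z+c_+,\\
\lambda'x>z-u&\ \Longrightarrow\ (\lambda+h)'x>z-u+c_- .
\end{aligned}
$$

If $|\lambda'x-z|\le a$, these implications hold because $x\in C$. Otherwise they hold because $|h'x|$ and $|c_\pm|$ are at most $a/2$.

Since $\mathbb Q(\lambda'x\le z-u)<\beta\le\mathbb Q(\lambda'x\le z)$, letting $u\downarrow0$ shows that $q_\beta(\lambda+h,\mathbb Q)-z\in[c_-,c_+]$. This holds for both laws. Hence, at every $\lambda\in\Gamma$ with $|\eta_\beta(\lambda)|>12\delta$ and for all sufficiently small $h$,

$$|\eta_\beta(\lambda+h)-\eta_\beta(\lambda)|\le c_+-c_-\le3\rho\|h\|_1.\tag{12}$$

**Step 4: integration.** For arbitrary $\lambda\in\Gamma$, put $\phi(t):=\eta_\beta(\lambda_0+t(\lambda-\lambda_0))$, $t\in[0,1]$. This function is Lipschitz, since $K$ is bounded. So is

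$$\psi:=\operatorname{sign}(\phi)\,(|\phi|-12\delta)_+ .$$

By (12), the derivative of $\psi$ is at most $3\rho R=3\delta$ in absolute value almost everywhere on $\{\psi\ne0\}$. It vanishes almost everywhere on $\{\psi=0\}$. Hence $|\psi(1)-\psi(0)|\le3\delta$. Since $|\phi-\psi|\le12\delta$, this proves (7). $\square$

No factor $\ln T$ appears, because the mesh of the net is adapted to the diameter of the cap. Fine nets are needed only for caps whose larger mass compensates for the larger union bound. A related principle, that a convex body has few disjoint caps of given width and small volume, is used for deterministic polytope approximation in [16].

The choice $\lambda_0=0$, $R=1$ is of separate interest. For every $L\ge3d$, with probability at least $1-e^{-L}$,

$$\sup_{\|\lambda\|_1\le1}\ \sup_{0<\beta<1}|q_\beta(\lambda,\mathbb P_T)-q_\beta(\lambda,\mathbb P)|\le972\,(\kappa^3L/T)^{1/d}.\tag{13}$$

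The left side is a max-sliced $\infty$-Wasserstein distance. As $\beta\uparrow1$, the two quantiles converge to the support functions of the sample convex hull and of $K$. Thus (13) also bounds the $\ell_\infty$ Hausdorff distance between these sets, uniformly over all convex bodies in the cube. For $d\ge3$, this closes the logarithmic gap between the upper and lower bounds for general convex bodies in [10].

### 3.3 The minimax False Dominance probability

**Proposition 3 (Optimal Exponent and Minimal Sample Size).** *Let $d\ge3$, $0<r\le1$, $0<\varepsilon\le r/240$ and $0<\alpha<1/2$. Put $L:=T(\varepsilon/6000)^d/(\kappa^3r)$.*

1. *Suppose that $L\ge L_0(r)$. For every $\mathbb P\in\mathcal P_\kappa$, with probability at least $1-e^{-L}$, the portfolio (2) dominates the benchmark and satisfies $g(\hat\lambda_\varepsilon,\mathbb P)\ge G_\varepsilon(\mathbb P)-\varepsilon/2$. Consequently,*

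$$\frac12\exp\left(-\frac{4T(A\varepsilon)^d}r\right)\le\mathcal F_T(\varepsilon,r)\le\exp\left(-\frac{T(\varepsilon/6000)^d}{\kappa^3r}\right).\tag{14}$$

2. *The least $T$ with $\mathcal F_T(\varepsilon,r)\le\alpha$, denoted $T^\star$, satisfies*

$$\frac{r}{4(A\varepsilon)^d}\ln\frac1{2\alpha}\le T^\star\le\left\lceil\kappa^3r\Big(\frac{6000}\varepsilon\Big)^d\max\Big\{L_0(r),\ln\frac1\alpha\Big\}\right\rceil.\tag{15}$$

3. *Suppose that $d\ge4$, and put $L_T:=\max\{3d,\ln((2+\log_2T)/\alpha)\}$. For every $T\ge1$ and $\mathbb P\in\mathcal P_\kappa$, with probability at least $1-\alpha$,*

$$|m(\lambda,\mathbb P_T)-m(\lambda,\mathbb P)|\le1200\left(\frac{\kappa^3L_T\|\lambda-\tau\|_1}T\right)^{1/d}\quad\text{for all }\lambda\in\Lambda.\tag{16}$$

*Proof.* Apply Proposition 2 with $\lambda_0=\tau$, $R=dr$ and $\delta=\varepsilon/108$. Then $\Lambda_r\subseteq\Gamma$. Since $d\le(3/2)^d$ and $108\cdot36\cdot\frac32<6000$, the exponent in that proposition is at least $L$. Moreover, $L\ge L_0(r)\ge L_0(R)$.

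By (1) and (7), with probability at least $1-e^{-L}$, the empirical gain and margin are within $\varepsilon/4$ of their population values throughout $\Lambda_r$. On this event, every feasible point of (2) has population margin at least $\varepsilon/4$. The fallback $\tau$ has margin zero, so FD does not occur.

On the same event, every $\lambda\in\Lambda_r$ with $m(\lambda,\mathbb P)\ge\varepsilon$ is feasible in (2). Therefore

$$g(\hat\lambda_\varepsilon,\mathbb P)\ge g(\hat\lambda_\varepsilon,\mathbb P_T)-\varepsilon/4\ge g(\lambda,\mathbb P_T)-\varepsilon/4\ge g(\lambda,\mathbb P)-\varepsilon/2 .$$

If such a $\lambda$ exists, then $G_\varepsilon(\mathbb P)\ge\varepsilon$, and so $G_\varepsilon(\mathbb P)-\varepsilon/2\ge G_\varepsilon(\mathbb P)/2$. As $e^{-L}<1/2$, the rule is responsive. This gives the upper bound in (14). The lower bound holds for every $T$ by Proposition 1. Solving the two bounds for $T$ gives (15).

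For the third part, apply Proposition 2 with $\lambda_0=\tau$ at each radius $R\in\{2,1,1/2,\dots\}$ with $R\ge1/T$, taking $\delta=36(\kappa^3L_TR/T)^{1/d}$. There are at most $2+\log_2T$ such radii, so all the resulting bounds hold together with probability at least $1-\alpha$.

Put $u:=\|\lambda-\tau\|_1\le2$. If $u\ge1/T$, use a radius in $[u,2u)$ and note that $972\cdot2^{1/d}<1200$. If $u<1/T$, both margins lie in $[-u,u]$, and $2u\le2(u/T)^{1/d}$. $\square$

For fixed $r$, $d$ and $\kappa$, and margins $\varepsilon_T\to0$, the minimax FD probability tends to zero if and only if $T^{1/d}\varepsilon_T\to\infty$. The threshold rate in [1] is in this sense optimal. At margins of exact order $T^{-1/d}$, however, the minimax probability stays bounded away from zero. In contrast, [1] obtains the bound $\exp(-cT^{1-2/d})$ for a penalization term of that order.

The two statements concern different events. The bound in [1] is restricted to its event $\mathcal E_2$, which requires a strictly positive empirical expected utility difference for each non-trivial utility $-(z-\cdot)_+$. At $z=\min_t\tau'X_t$ the benchmark has no empirical shortfall, so that difference cannot be positive. Under $\mathcal P_\kappa$ this threshold is almost surely non-trivial, and $\mathcal E_2$ is a null event. Proposition 1 shows that no responsive rule achieves the faster decay unconditionally.

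When $r\ge1/2$ or $\varepsilon\le2^{-d}r/24$, the constants raised to the power $d$ on both sides of (15) are absolute. In particular, for $r=1$ and any fixed $\varepsilon\le1/240$, the required sample size is at least $\frac14\,5^d\ln(1/(2\alpha))$. Exact dominance thus takes exponentially many observations in the number of assets, even for uniformly distributed returns and a fixed margin.

For a fixed margin, both exponents in (14) are proportional to $T/r$, and neither depends on $p$. This supports the view of [1] that norm constraints help to control FD, and shows by how much. The benefit is lost if the margin shrinks with the radius. For $\varepsilon=\xi r$ with fixed $\xi\le1/240$, the exponent has order $T\xi^dr^{d-1}$, and the lower bound tends to $1/2$ as $r\downarrow0$ at fixed $T$.

The third part needs no preselected radius. On its event, every portfolio whose empirical margin exceeds the right side of (16) dominates in the population. This fee is proportional to $\|\lambda-\tau\|_1^{1/d}$.

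Conversely, the portfolio $\lambda^\circ$ has margin at least $\varepsilon$ under $\mathbb Q_1$ and at most $-\varepsilon$ under $\mathbb Q_0$, and the two sample laws are within total variation distance $T\pi$. Take $\varepsilon$ to be a small $d$-dependent multiple of $\min\{r,(r/T)^{1/d}\}$. Then $T\pi$ is small, so no estimator of the margin has worst case error of smaller order on $\Lambda_r$.

### 3.4 Discussion

The first part of Proposition 1 and all of Proposition 3 also hold for first order dominance, with $m$ replaced by $\inf_\beta[q_\beta(\lambda,\cdot)-q_\beta(\tau,\cdot)]$. Indeed, the construction produces first order dominance in one market and a second order violation in the other, while (7) controls every quantile. The program (2) is then no longer convex in general.

The lower bound is a worst case statement about exact dominance, and its violation occurs in the extreme lower tail. It does not exclude faster rates when additive utility errors are tolerated, as in [4] and [5], or when the tails are excluded, as in [8]. The upper bound uses independence, convexity of the support and the density bounds. Its numerical constants are too large for practical calibration.

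Apart from these constants and the dependence on $\kappa$, three gaps remain. When $r<1/2$ and $\varepsilon>2^{-d}r/24$, the constant $A$ grows linearly in $d$. For $d=3$, the sample size condition contains $\ln(1/r)$. Finally, the bound (16), which holds at all distances at once, contains a term $\ln\ln T$. Whether any of these is necessary is not settled here.
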